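# Maximum bias and breakdown point of three–step estimators in semiparametric partly linear regression models: the role of positive definite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the three–step estimator of Bianco and Boente (2004) when outliers occupy the least favorable positions of an equispaced design. The errors have positive symmetric densities, the score functions are monotone and bounded with fixed scales, and the positions of the outliers do not depend on the errors. The kernel is symmetric and unimodal, and the bandwidth may be data–driven in a range $\log n/n\ll h\ll 1$.

For a $GM$–estimator with one covariate, unimodal errors and scores concave on $(0,\infty)$, we find the exact asymptotic proportion of outliers needed to produce a bias $d\le|\beta|$ when the kernel is positive definite. It is the same for all such kernels and all bandwidth selectors. It is at most one half of its value in the linear model, and it tends to zero as $|\beta|$ grows. No other kernel does better. For nonrandom bandwidths and large $|\beta|$, every kernel that is not positive definite, such as Epanechnikov's, does strictly worse. With any number of covariates, finite variances and a positive definite kernel, the smoothing step exactly halves the breakdown point of the least trimmed squares estimator.

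*AMS Subject Classification:* Primary 62F35, Secondary 62G08.

*Key words and phrases:* Breakdown Point; Kernel Weights; Maximum Bias; Partly Linear Models; Positive Definite Kernels; Robust Estimation.

## 1 Introduction

In a partly linear model, the response depends linearly on a vector $\mathbf x_i\in\mathbb R^p$ and smoothly on a design point $t_i$, which may also affect the covariates:

$$y_i=\mathbf x_i^{\rm T}\boldsymbol\beta+g(t_i)+\epsilon_i,\qquad x_{ij}=\phi_j(t_i)+\eta_{ij},\qquad 1\le i\le n,\ 1\le j\le p. \tag{1}$$

Robinson (1988) and Speckman (1988) estimated $\boldsymbol\beta$ by smoothing $y$ and $\mathbf x$ against $t$ and applying least squares to the residuals. Bianco and Boente (2004) replaced both operations by robust ones. Boente and Rodriguez (2008) supplied robust bandwidth selectors for this estimator and warned that outliers with close values of $t_i$ can mislead the smoothers. Their Monte Carlo study places leverage points at equally spaced positions, while their influence analysis concentrates outliers near one point.

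This raises a question with no counterpart in linear regression. *Which arrangement of a given proportion of outliers is the worst for the estimator of $\boldsymbol\beta$, and can the bandwidth or the kernel protect against it?* An outlier acts twice here. It enters the regression step, and it moves the smoothers, thereby distorting the residuals of its clean neighbors. The second effect depends on how outliers and clean points are interlaced.

For linear models, maximum bias curves of $GM$–estimators were obtained by Martin, Yohai and Zamar (1989), and the breakdown point of least trimmed squares by Rousseeuw (1984). In nonparametric regression, Giloni and Simonoff (2005) showed that the breakdown of local $L_1$ fits at a given point depends on the kernel. Zhao and Wan (2023) bounded the rate of local $M$–smoothers under adversarial contamination and pointed out their weakness against concentrated outliers. In fixed effects panel models, Aquaro and Čížek (2013) discussed the loss of equivariance caused by median centering and the loss of breakdown caused by differencing. To our knowledge, neither the maximum bias nor the breakdown point of the three–step estimator has been obtained.

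In this paper, we answer the question for monotone scores with fixed scales, and for positions that do not depend on the errors. With a positive definite kernel, the worst case is approached by splitting the design into two intervals, each with a constant density of outliers. The bandwidth selector plays no role. When the Fourier transform of the kernel takes a negative value, a density that oscillates on the scale of the bandwidth can be strictly worse.

Section 2 describes the estimators and gives the inequality on which the results rest. Section 3 deals with biases of size at most $|\beta|$ for $GM$–estimators when $p=1$. Section 4 gives the breakdown point of the least trimmed squares version for any $p$. Proofs are deferred to the Appendix.

## 2 The three–step estimator under contamination

### 2.1 The estimator and the assumptions

Write $x_{i0}=y_i$, $\phi_0=g+\sum_{j\ge1}\beta_j\phi_j$ and $\eta_{i0}=\epsilon_i+\boldsymbol\eta_i^{\rm T}\boldsymbol\beta$, where $\boldsymbol\eta_i=(\eta_{i1},\dots,\eta_{ip})^{\rm T}$. Then $x_{ij}=\phi_j(t_i)+\eta_{ij}$ for $0\le j\le p$. A *root* of a nonincreasing function is any point such that the function is nonnegative to its left and nonpositive to its right.

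**Step 1.** For $0\le j\le p$, let $\widehat\phi_j(t)$ be a root of $z\mapsto\sum_k w_k(t)\Psi_j(x_{kj}-z)$. The weights $w_k(t)$ are proportional to $K((t_k-t)/h)$ and add up to one.

**Step 2.** Obtain $\widehat{\boldsymbol\beta}$ from a robust regression of $\widehat r_i=y_i-\widehat\phi_0(t_i)$ on $\widehat{\boldsymbol\eta}_i=(x_{ij}-\widehat\phi_j(t_i))_{1\le j\le p}$.

The third step, which estimates $g$, will not be needed. We use the following assumptions.

**A.1.** $t_i=(i-1/2)/n$, and $\phi_0,\dots,\phi_p$ are continuous on $[0,1]$.

**A.2.** The pairs $(\epsilon_i,\boldsymbol\eta_i)$ are i.i.d. copies of $(\epsilon,\boldsymbol\eta)$. The components $\epsilon$ and $\boldsymbol\eta$ are independent and have bounded, continuous, positive densities, symmetric about the origin.

**A.3.** Each $\Psi_j$ is nonrandom, odd and nondecreasing, with $\Psi_j(+\infty)=1$.

**A.4.** $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$.

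**A.5.** The bandwidth $h$ is a function of the observed sample with values in a nonrandom interval $[\underline h_n,\overline h_n]$, where $\overline h_n\to0$ and $n\underline h_n/\log n\to\infty$.

Scales are absorbed in the score functions and are therefore fixed. Local medians, for which $\Psi_j=\operatorname{sgn}$, need no scale.

A *contamination of level $\pi$* consists of nonrandom sets $S_n\subset\{1,\dots,n\}$ with $\limsup|S_n|/n\le\pi$, together with a replacement of $(\mathbf x_i,y_i)$, $i\in S_n$, by arbitrary values. These values may depend on the whole original sample. Indices outside $S_n$ are called *clean*. The bandwidth and all the estimators are computed after the replacement.

### 2.2 The contamination seen from a clean point

Let $K_h=K(\cdot/h)/h$ and

$$\widetilde K(\omega)=\int K(u)\cos(\omega u)\,du,\qquad \lambda_K=-\inf_\omega\widetilde K(\omega)\ge0 .$$

The kernel is positive definite exactly when $\lambda_K=0$. This holds for the Gaussian, triangular and Laplace kernels, while $\lambda_K\approx0.086$ for Epanechnikov's kernel and $\lambda_K\approx0.217$ for the uniform one.

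If the outliers occupy a set $A$, their weight in the window centered at $t$ is $m(t)=(K_h*I_A)(t)$. Denote by $|A|$ the Lebesgue measure of $A$, and by $\underline G$ the greatest convex minorant on $[0,1]$ of a function $G$.

**Proposition 2.1.** *Assume **A.4**. Let $h>0$, let $A\subset[0,1]$ be measurable and put $m=K_h*I_A$.*

*a) We have*
$$\int_{\mathbb R\setminus A}\frac{m(t)}{1+\lambda_K-m(t)}\,dt\le|A| . \tag{2}$$

*b) Let $H\ge0$ be continuous on $[0,1]$ and $G(\theta)=(1-\theta)H(\theta)$. If $(1+\lambda_K)|A|\le1$, then*
$$\int_{[0,1]\setminus A}H(m(t))\,dt\ \ge\ \underline G\big((1+\lambda_K)|A|\big). \tag{3}$$

**Remark 2.1.** When $\lambda_K=0$, (2) says that the local odds of contamination, added over the clean points, do not exceed the amount of outliers. Its analogue for positive semidefinite doubly stochastic matrices follows from the results of Leinster and Meckes (2016) on diversity of order zero; we give a direct proof. Bounding the set where $m\ge1/2$ is a local majority problem. Such problems were studied for graphs by Bermond and Peleg (1995) and, through eigenvalues, by Rodríguez–Velázquez and Sigarreta (2007).

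## 3 Maximum bias of the $GM$–estimator

### 3.1 Preliminaries

In this section $p=1$, and $\widehat\beta$ is a root of the nonincreasing function

$$L_n(b)=n^{-1}\sum_{i=1}^n\psi_1(\widehat r_i-b\,\widehat\eta_i)\,\psi_2(\widehat\eta_i).$$

Two further assumptions are needed. The second one covers the sign function and the normalized Huber functions.

**B.1.** The densities of $\epsilon$ and $\eta$ are nonincreasing on $[0,\infty)$.

**B.2.** $\psi_1$ and $\psi_2$ satisfy the conditions in **A.3** and are concave on $(0,\infty)$.

We describe the maximum bias through its inverse, in the spirit of the breakdown functions of He, Simpson and Portnoy (1990) and the threshold breakdown point of Ke and Avella Medina (2026). For a given kernel and bandwidth selector, define the *tolerance*

$$\pi_K(d)=\sup\big\{\pi:\ P(|\widehat\beta-\beta|<d)\to1\ \text{for every contamination of level }\pi\big\}.$$

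Put
$$D_d(a,c)=E\,\psi_1(\epsilon+d\eta+a)\,\psi_2(\eta-c),\qquad \tau(d)=D_d(0,0),$$
so that $\tau(d)>0$ for $d>0$. If $\phi_0$ and $\phi_1$ were known, the smallest possible limit of $L_n(\beta-d)$ would be $(1-\pi)\tau(d)-\pi$. This gives the classical tolerance in the linear model,

$$\pi_{\rm L}(d)=\tau(d)/(1+\tau(d)).$$

For any $p$, the function $\mu_j(z)=E\Psi_j(z+\eta_{1j})$ is an odd increasing homeomorphism of $\mathbb R$ onto $(-1,1)$. The maximum bias of the corresponding location estimator under a proportion $\theta<1/2$ of outliers is

$$B_j(\theta)=\mu_j^{-1}\big(\theta/(1-\theta)\big).$$

For $0\le d\le|\beta|$, define

$$H_d(\theta)=\begin{cases}1+D_d\big(B_0(\theta)+(|\beta|-d)B_1(\theta),\ B_1(\theta)\big),&0\le\theta<1/2,\\ 0,&1/2\le\theta\le1,\end{cases}$$

and $G_d(\theta)=(1-\theta)H_d(\theta)$. Since $B_j(\theta)\to\infty$ as $\theta\uparrow1/2$, both functions are jointly continuous in $(d,\theta)$. The convex minorant $\underline G_d$ equals $1+\tau(d)$ at $0$ and vanishes on $[1/2,1]$. Hence, for $d>0$, the equation

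$$\underline G_d(\pi^*(d))=1 \tag{4}$$

has a unique solution $\pi^*(d)\in(0,1/2)$. It involves neither the kernel nor the bandwidth.

### 3.2 The tolerance and the optimal kernels

**Theorem 3.1.** *Let $p=1$ and $0<d\le|\beta|$. Assume **A.1** to **A.5**, **B.1** and **B.2**.*

*a) We have*
$$\frac{\pi^*(d)}{1+\lambda_K}\ \le\ \pi_K(d)\ \le\ \pi^*(d)\ \le\ \frac{\pi_{\rm L}(d)}2 .$$
*In particular, $\pi_K(d)=\pi^*(d)$ if $K$ is positive definite.*

*b) If $K$ is not positive definite, the bandwidth is nonrandom and $\pi^*(d)<\pi_{\rm L}(d)/2$, then $\pi_K(d)<\pi^*(d)$.*

The next result measures the loss with respect to the linear model. It also shows when the condition in b) holds.

**Proposition 3.1.** *Let $p=1$ and assume **A.2**, **A.3**, **B.1** and **B.2**.*

*a) Fix $d>0$, the error laws, $\Psi_1$, $\psi_1$ and $\psi_2$. Then $\pi^*(d)\to0$ as $|\beta|\to\infty$, even if $\Psi_0$ varies with $\beta$.*

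*b) Let the errors be normal and $\sigma_j^2=\operatorname{var}(\eta_{1j})$. Let $\Psi_j=\Psi(\cdot/\sigma_j)$ and $\psi_2=\Psi_1$, where each of $\Psi$ and $\psi_1$ is the sign function or a normalized Huber function. Then $\pi^*(d)<\pi_{\rm L}(d)/2$ for all $0<d<|\beta|$.*

*c) If $\beta\ne0$, then*
$$\lim_{d\downarrow0}\frac{\pi_{\rm L}(d)}{\pi^*(d)}=1+\sup_{0<\theta<1/2}\frac{1-\theta}{\theta}\,E\psi_1\big(\epsilon+B_0(\theta)+|\beta|B_1(\theta)\big)\,E\psi_2\big(\eta+B_1(\theta)\big).$$
*This limit is at least $2$, and it equals $2$ when $\psi_2=\Psi_1$.*

Since $\pi_{\rm L}(d)$ does not depend on $\beta$, Theorem 3.1 and Proposition 3.1 a) characterize the most resistant kernels.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, fix $d$, the error laws, the scores and a nonrandom bandwidth sequence. A kernel maximizes $\pi_K(d)$ within the class **A.4**, for every $\beta$ with $|\beta|\ge d$, if and only if it is positive definite.*

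Thus Epanechnikov's kernel, which is optimal for the mean square error of a smoother, is dominated in this respect by the Gaussian kernel. By Theorem 3.1 a), its relative loss of tolerance is at most $8\%$.

**Remark 3.1.** Two natural arrangements fail to reveal the loss in Proposition 3.1 c). For a single run of consecutive outliers, the integral in (P.6) below tends to $(1-\pi)(1+\tau(d))$, so every level below $\pi_{\rm L}(d)$ is tolerated. For evenly spread outliers it tends to $G_d(\pi)$. Since $\partial G_d(\theta)/\partial\theta\to-1$ as $(d,\theta)\to(0,0)$, these are tolerated up to $(1+o(1))\pi_{\rm L}(d)$ as $d\to0$.

**Remark 3.2.** The value $\pi^*(|\beta|)$ is the proportion needed to drive the estimator to zero or beyond. Take normal errors, $\beta>0$ and all scores equal to the sign function. Let $Z_j=\eta_{1j}/\sigma_j$ and $z=B_j(\theta)/\sigma_j$, so that $P(Z_1>z)=(1-2\theta)/(2-2\theta)$. Then
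$$G_\beta(\theta)=2(1-2\theta)\,P(Z_0>-z\mid Z_1>z)\ge(1-2\theta)G_\beta(0),$$
and therefore $\pi^*(\beta)=\pi_{\rm L}(\beta)/2$. For $\beta=1$ and unit variances, as in the model simulated by Boente and Rodriguez (2008), smoothing with a positive definite kernel lowers this proportion from $1/3$ to $1/6$.

## 4 Breakdown point of the least trimmed squares estimator

Now let $p\ge1$, $0<\alpha\le1/2$ and $q=\lceil(1-\alpha)n\rceil$. In Step 2, let $\widehat{\boldsymbol\beta}$ minimize the sum of the $q$ smallest values of $(\widehat r_i-\mathbf b^{\rm T}\widehat{\boldsymbol\eta}_i)^2$. In the linear model this estimator has asymptotic breakdown point $\alpha$. Define

$$\pi_K^{\rm LTS}=\sup\big\{\pi:\ \widehat{\boldsymbol\beta}=O_P(1)\ \text{for every contamination of level }\pi\big\}.$$

**Theorem 4.1.** *Assume **A.1** to **A.5** and $E(\epsilon^2+\|\boldsymbol\eta\|^2)<\infty$. Then*
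$$\frac{\alpha}{2(1+\lambda_K)}\le\pi_K^{\rm LTS}\le\frac\alpha2 .$$
*In particular, $\pi_K^{\rm LTS}=\alpha/2$ if $K$ is positive definite. The upper bound holds even if only the responses are contaminated.*

For instance, local medians with a Gaussian kernel, followed by $33\%$ trimming, give a breakdown point of $16.5\%$. The next result shows that the model does not force this loss.

**Proposition 4.1.** *Assume **A.1** and **A.2**. Split the indices into consecutive groups of $N_n$ elements, the last one possibly shorter, where $N_n/\log n\to\infty$ and $N_n/n\to0$. Fit $y_i$ by least trimmed squares on $\mathbf x_i$ and one intercept per group, retaining $q$ observations. The slope estimator is $O_P(1)$ under every contamination of level $\pi<\alpha$.*

## 5 Concluding Remarks

In the setting considered, the three–step estimator does not inherit the resistance of the regression estimator used in Step 2. No selector satisfying **A.5** can restore it. The kernel has a smaller effect, and a positive definite one, such as the Gaussian kernel used by Boente and Rodriguez (2008), is always a best choice.

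Our results do not cover redescending smoothers, estimated scales, or positions chosen after seeing the errors. Nor do they give the tolerance of the $GM$–estimator for $d>|\beta|$. In that range, the outliers that are worst for Step 2 need not move the smoothers in the worst direction.

## P Appendix: Proofs

Throughout, $\lambda=\lambda_K$.

**Proof of Proposition 2.1.** a) Let $Tf=(K_h*f+\lambda f)/(1+\lambda)$. This is convolution with a symmetric probability measure whose Fourier transform is nonnegative, so $T$ is positive semidefinite on $L^2(\mathbb R)$. Put $v=TI_A$, which equals $m/(1+\lambda)$ off $A$. For $M>0$, let
$$f=I_{A^c}\min\{v/(1-v),M\}.$$
Then $f\le(M+1)v$, so $f\in L^1\cap L^2$. Also, $f(1-v)\le vI_{A^c}$.

From $2f(s)f(t)\le\{f^2(s)+f^2(t)\}I_{A^c}(s)I_{A^c}(t)$ we get
$$\langle f,Tf\rangle\le\int f^2\,TI_{A^c}=\int f^2(1-v)\le\int fv .$$
Hence $0\le\langle f-I_A,T(f-I_A)\rangle\le\int_Av-\int fv$, and
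$$\int f=\int fv+\int f(1-v)\le\int_Av+\int_{A^c}v=|A| .$$
Letting $M\to\infty$ gives (2). In particular, $v<1$ a.e. off $A$.

b) It suffices to bound the integral below by $\ell((1+\lambda)|A|)$ for each affine minorant $\ell(\theta)=\ell_0-\ell_1\theta$ of $G$. Since $G(1)=0$, we have $\ell_1\ge\ell_0$. If $\ell_1<0$, then $\ell\le0$ on $[0,1]$ and there is nothing to prove.

Otherwise, $\ell_2=(1+\lambda)\ell_1\ge\ell_0$. Off $A$ we have $(1-v)H(m)\ge G(m)\ge\ell_0-\ell_2v$, that is,
$$H(m)\ge\ell_0-(\ell_2-\ell_0)\frac v{1-v}.$$
By (2), the integral is at least $\ell_0(1-|A|)-(\ell_2-\ell_0)|A|=\ell((1+\lambda)|A|)$. $\square$

**Notation and uniform approximations.** Let $\mathcal C$ be the class of intersections of two half–spaces of $\mathbb R^{p+1}$, open or closed. It has a finite Vapnik–Chervonenkis dimension $V$. The empirical measure $P_k$ of $k$ i.i.d. points satisfies
$$P\Big(\sup_{\mathcal C}|P_k-P|>x\Big)\le8(k+1)^Ve^{-kx^2/32}$$
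(Devroye, Györfi and Lugosi, 1996, Theorem 12.5, and Sauer's lemma). Since $S_n$ is nonrandom, a union bound gives a constant $C_0$ and events $\mathcal E_n$, with $P(\mathcal E_n)\to1$, on which

$$\Big|\sum_{k\in I\setminus S_n}\{f(\epsilon_k,\boldsymbol\eta_k)-Ef\}\Big|\le C_0\sqrt{|I|\log n} \tag{P.1}$$

for all intervals of indices $I$ and all indicators $f$ of sets in $\mathcal C$. A score function can be written as $\psi=-1+\int_{-1}^1I_{\{\psi>s\}}ds$. After enlarging $C_0$, (P.1) therefore also holds for scores evaluated at nonconstant affine functions of $(\epsilon,\boldsymbol\eta)$, and for products of two of them.

From now on we work on $\mathcal E_n$. All $o(\cdot)$ terms are uniform in the bandwidth, the outlying values and the indices involved.

Let $\delta_n=\overline h_n^{1/2}$, and choose integers $N_n$ with $\log n\ll N_n\ll n\underline h_n$. Split the indices with $t_i\in[\delta_n,1-\delta_n]$ into consecutive *blocks* of length $N_n$. In total, $o(n)$ indices belong to no block. Put
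$$J_k=((k-1)/n,k/n],\qquad A_n=\bigcup_{k\in S_n}J_k,\qquad m=K_h*I_{A_n}.$$
For a block $I$, let $t_I$ be its first design point, $m_I=m(t_I)$ and $n_I=|I\setminus S_n|$.

The total variation of $K_h$ is $2K(0)/h$, and its mass outside $[-\delta_n,\delta_n]$ is $o(1)$. Consequently, for $i\in I$,

$$\sum_k\Big|w_k(t_i)-\int_{J_k}K_h(s-t_I)\,ds\Big|=o(1),\qquad \sup_{t\in J_i}|m(t)-m_I|=o(1). \tag{P.2}$$

The first lemma shows that the outliers can shift the smoothers, but cannot make them follow the individual errors.

**Lemma P.1.** *Assume **A.1** to **A.5** and fix $\bar\theta<1/2$. For each block with $m_I\le\bar\theta$ there are numbers $\Delta_{Ij}$ such that $|\Delta_{Ij}|\le B_j(m_I)$ and*
$$\widehat\phi_j(t_i)-\phi_j(t_i)=\Delta_{Ij}+o(1),\qquad i\in I,\quad 0\le j\le p.$$
*If $x_{kj}=n$ for all $k\in S_n$, one can take $\Delta_{Ij}=B_j(m_I)$. If $x_{kj}=-n$ for all $k\in S_n$, one can take $\Delta_{Ij}=-B_j(m_I)$.*

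**Proof.** Fix $i\in I$ and write $K_k=K((t_k-t_i)/h)$. The sets $I_s=\{k:K_k>s\}$ are intervals. For $f$ as in (P.1), the Cauchy–Schwarz inequality gives
$$\Big|\sum_{k\notin S_n}K_k\{f(\epsilon_k,\boldsymbol\eta_k)-Ef\}\Big|\le C_0\int_0^{K(0)}\!\sqrt{|I_s|\log n}\,ds\le C_0\Big(K(0)\log n\sum_kK_k\Big)^{1/2}.$$
The right side is $o(\sum_kK_k)$, because $\sum_kK_k\sim nh$.

For clean $k$ with $|t_k-t_i|\le\delta_n$ we have $x_{kj}-\phi_j(t_I)=\eta_{kj}+o(1)$. The monotonicity of $\Psi_j$, the uniform continuity of $\mu_j$ and (P.2) then yield, uniformly in $z$,
$$\sum_kw_k(t_i)\Psi_j\big(x_{kj}-\phi_j(t_I)-z\big)=R_I(z)-(1-m_I)\mu_j(z)+o(1),$$
where
$$R_I(z)=\sum_{k\in S_n}\Psi_j\big(x_{kj}-\phi_j(t_I)-z\big)\int_{J_k}K_h(s-t_I)\,ds .$$
The function $R_I$ is nonincreasing, does not depend on $i$, and satisfies $|R_I|\le m_I$. Hence the root $z_i=\widehat\phi_j(t_i)-\phi_j(t_I)$ satisfies $(1-m_I)|\mu_j(z_i)|\le m_I+o(1)$.

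If $i,i'\in I$ and $z_i<z<z'<z_{i'}$, the definition of a root gives
$$(1-m_I)\{\mu_j(z')-\mu_j(z)\}\le R_I(z')-R_I(z)+o(1)\le o(1).$$
Since $\mu_j^{-1}$ is uniformly continuous on compact subsets of $(-1,1)$, we obtain $|z_i|\le B_j(m_I)+o(1)$ and $z_i-z_{i'}=o(1)$. This proves the first assertion. For the others, note that $R_I(z)=\pm m_I+o(1)$ uniformly for bounded $z$. $\square$

The second lemma identifies the worst displacement of the smoothers, for both directions of the bias.

**Lemma P.2.** *Let $p=1$ and $\beta>0$, and assume **A.2**, **A.3**, **B.1** and **B.2**. Then $\partial H_d(\theta)/\partial\theta$ exists and is continuous on $[0,\beta]\times[0,1/2)$. Moreover, if $0<d\le\beta$, $\theta<1/2$ and $|\Delta_j|\le B_j(\theta)$ for $j=0,1$, then*
$$1+D_d\big((\beta-d)\Delta_1-\Delta_0,\Delta_1\big)\ge H_d(\theta),\qquad 1+D_d\big(\Delta_0-(\beta+d)\Delta_1,\Delta_1\big)\ge H_d(\theta).$$

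**Proof.** By **B.2**, $\psi_l(x)=E\operatorname{sgn}(x+V_l)$, where $V_l$ is symmetric, unimodal and independent of the errors. Let $\chi(x)=E\psi_1(\epsilon+x)$. Then $\chi'/2$ is the density of $\epsilon+V_1$, which is bounded, continuous and even. It is nonincreasing on $[0,\infty)$, because convolution preserves symmetric unimodality (Wintner's theorem; see Dharmadhikari and Joag–Dev, 1988).

Writing $D=D_d$ and $f_\eta$ for the density of $\eta$, we have $D(a,c)=E\chi(d\eta+a)\psi_2(\eta-c)$ and
$$\partial_aD=E\chi'(d\eta+a)\psi_2(\eta-c),\qquad \partial_cD=-2E\,f_\eta(c+V_2)\,\chi\big(d(c+V_2)+a\big).$$
Both derivatives are continuous in $(d,a,c)$. By **A.2**, $\mu_0$ and $\mu_1$ have continuous positive derivatives, so the first assertion follows.

We use the following fact. If $W$ is symmetric unimodal, and $k$ is bounded, odd and nonnegative on $[0,\infty)$, then
$$Ek(W+c)\ge0\ge Ek(W-c),\qquad c\ge0. \tag{P.3}$$
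Indeed, $W$ is a mixture of centered uniform laws and a mass at zero, and $\int_{c-r}^{c+r}k=\int_{|c-r|}^{c+r}k\ge0$.

Let $a,c\ge0$. Replacing $a$ by $0$ increases $\partial_cD$, so (P.3) gives $\partial_cD\le0$. Also,
$$\partial_aD\le E\chi'(d\eta+a)\psi_2(\eta)=E\big[\{\chi'(d\eta+a)-\chi'(d\eta-a)\}\psi_2(\eta)I_{\{\eta>0\}}\big]\le0 .$$
The function $k_a(z)=\chi(dz+a)-\chi(dz-a)$ is even and nonnegative. Hence
$$D(a,c)-D(-a,c)=Ek_a(\eta)\psi_2(\eta-c)\le Ek_a(\eta)\psi_2(\eta)=0 .$$
Since $D(-a,-c)=D(a,c)$ for all real $a,c$, we conclude that
$$D(a',c')\ge D(a,c)\quad\text{whenever }|a'|\le a,\ |c'|\le c. \tag{P.4}$$
This proves the first inequality of the lemma.

For the second one, we may assume $c=\Delta_1\ge0$. Put $a=\beta c-\Delta_0$, so that the quantity to be bounded is $1+D(-a-dc,c)$. If $a\ge0$, (P.3) gives
$$D(a-dc,c)-D(-a-dc,c)=Ek_a(\eta-c)\psi_2(\eta-c)\le0,$$
and the first inequality applies to $D(a-dc,c)$. If $a<0$, both $-a$ and $dc$ lie in $[0,\Delta_0]$. Then $|-a-dc|\le B_0(\theta)$ and (P.4) applies. $\square$

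**Proof of Theorem 3.1.** Changing the sign of $x$ if necessary, assume $\beta>0$.

*The lower bound.* Fix $b$ and $\bar\theta<1/2$. For blocks with $m_I\le\bar\theta$, Lemma P.1 and (P.1) give

$$\sum_{i\in I\setminus S_n}\psi_1(\widehat r_i-b\widehat\eta_i)\psi_2(\widehat\eta_i)=n_I\,D_{\beta-b}(b\Delta_{I1}-\Delta_{I0},\Delta_{I1})+o(N_n). \tag{P.5}$$

To remove the $o(1)$ terms inside the scores, note that a perturbation of size $\zeta$ changes $\psi_l(x)$ by at most $\psi_l(x+\zeta)-\psi_l(x-\zeta)$. This bound is covered by (P.1), and its expectation is $O(\zeta)$ because the densities are bounded.

Apply (P.5) with $b=\beta\mp d$, and use $D_{-d}(a,c)=-D_d(-a,c)$ and Lemma P.2. For the outliers and all remaining indices, use $1\pm\psi_1\psi_2\ge0$. It follows that $1+L_n(\beta-d)$ and $1-L_n(\beta+d)$ are both at least
$$n^{-1}\sum_{I:\,m_I\le\bar\theta}n_IH_d(m_I)-o(1).$$
Since $\sup_{\theta>\bar\theta}H_d(\theta)\to0$ as $\bar\theta\uparrow1/2$, (P.2) yields

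$$\min\{1+L_n(\beta-d),\,1-L_n(\beta+d)\}\ge\int_{[0,1]\setminus A_n}H_d(m(t))\,dt-o(1). \tag{P.6}$$

Suppose that $(1+\lambda)\pi<\pi^*(d)$. Then $\underline G_d((1+\lambda)\pi)>1$, and by uniform continuity the same holds for some $d'\in(0,d)$. Inequalities (P.6) and (3), applied with $d'$, give $L_n(\beta-d')>0>L_n(\beta+d')$ for large $n$. Thus $|\widehat\beta-\beta|\le d'<d$ on $\mathcal E_n$.

*A family of contaminations.* Take $s\in(0,1)$, $\theta_1,\theta_2\in[0,1/2)$, $\gamma\in\{0,1\}$ and $\omega>0$, with $\theta_1(1+\gamma|\widetilde K(\omega)|)<1/2$. The value $\gamma=1$ is used only when $h$ is nonrandom. Define
$$\vartheta_n(t)=\begin{cases}\theta_1\{1+\gamma\cos(\omega t/h)\},&0\le t\le s,\\ \theta_2,&s<t\le1 .\end{cases}$$
Let $S_n$ be the set of indices $i$ at which $\lfloor\sum_{k\le i}\vartheta_n(t_k)\rfloor$ increases. For every interval of indices $I$, the count $|S_n\cap I|$ differs from $\sum_{k\in I}\vartheta_n(t_k)$ by less than one. Hence $|S_n|/n\to s\theta_1+(1-s)\theta_2$.

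Integrating over the level sets of $K_h$ gives $m=K_h*\vartheta_n+o(1)$. Therefore, at distance more than $\delta_n$ from $0$, $s$ and $1$,
$$m(t)=\begin{cases}\theta_1\{1+\gamma\widetilde K(\omega)\cos(\omega t/h)\}+o(1),&t<s,\\ \theta_2+o(1),&t>s,\end{cases}$$
and $n_I/N_n=1-\vartheta_n(t_I)+o(1)$. The other blocks contain $o(n)$ indices.

Put $(x_i,y_i)=(n,-n)$ for $i\in S_n$, and let $b=\beta-d\ge0$. In the retained blocks, Lemma P.1 holds with $\Delta_{I0}=-B_0(m_I)$ and $\Delta_{I1}=B_1(m_I)$. Each outlier there has $\widehat\eta_i\to+\infty$ and $\widehat r_i-b\widehat\eta_i\to-\infty$, so $1+\psi_1\psi_2=o(1)$. By (P.5), and averaging over the periods of the cosine, $1+L_n(\beta-d)$ converges to

$$\Lambda=s\,E\Big[\{1-\theta_1(1+\gamma\xi)\}\,H_d\big(\theta_1\{1+\gamma\widetilde K(\omega)\xi\}\big)\Big]+(1-s)G_d(\theta_2),$$

where $\xi$ is the cosine of a uniformly distributed angle. If $\Lambda<1$, then $\widehat\beta\le\beta-d$ on $\mathcal E_n$ for large $n$. We have shown that

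$$\Lambda<1\quad\Longrightarrow\quad\pi_K(d)\le s\theta_1+(1-s)\theta_2 . \tag{P.7}$$

*The upper bounds in a).* Let $\pi^*(d)<\pi<1/2$. Since $G_d$ is continuous, there are $s\in(0,1)$ and $\theta_1,\theta_2\in[0,1]$, possibly equal, such that
$$\pi=s\theta_1+(1-s)\theta_2,\qquad \underline G_d(\pi)=sG_d(\theta_1)+(1-s)G_d(\theta_2). \tag{P.8}$$
The last sum is smaller than one. It remains so when each $\theta_l$ is replaced by $\min(\theta_l,1/2-\zeta)$ with $\zeta>0$ small. Then (P.7) with $\gamma=0$ gives $\pi_K(d)\le\pi$, and so $\pi_K(d)\le\pi^*(d)$.

By convexity, $\underline G_d(\theta)\le(1+\tau(d))(1-2\theta)$ on $[0,1/2]$. Hence $\pi^*(d)\le\pi_{\rm L}(d)/2$.

*Part b).* Take the representation (P.8) at $\pi=\pi^*(d)$, and let $\ell$ be a supporting line of $\underline G_d$ at that point. Then $\ell\le G_d$, with equality at $\theta_1$ and $\theta_2$. Since $\ell(\pi^*(d))=1$ and $\ell(1/2)\le0$, the line is negative on $(1/2,1]$. Hence $\theta_1,\theta_2\le1/2$.

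If both belonged to $\{0,1/2\}$, (P.8) would give $\pi^*(d)=\pi_{\rm L}(d)/2$. So we may assume $0<\theta_1<1/2$. As $H_d(\theta)\ge\ell(\theta)/(1-\theta)$ with equality at $\theta_1$,
$$H_d'(\theta_1)=\ell(1)/(1-\theta_1)^2<0 .$$

The function $\widetilde K$ is continuous, equals one at the origin and takes a negative value. Thus, for every small $\kappa>0$, there is $\omega>0$ with $\widetilde K(\omega)=-\kappa$. With $\gamma=1$, using $E\xi=0$ and $E\xi^2=1/2$, the expression defining $\Lambda$ becomes
$$1+\tfrac12\,s\,\kappa\,\theta_1^2H_d'(\theta_1)+o(\kappa).$$
Fix $\kappa$ so small that this is less than one and $\theta_1(1+\kappa)<1/2$. By continuity, it stays below one when $\theta_1$ and $\theta_2$ are multiplied by $1-\zeta$, for some $\zeta>0$. The new parameters are admissible, and (P.7) gives $\pi_K(d)\le(1-\zeta)\pi^*(d)$. $\square$

**Proof of Proposition 3.1.** a) Fix $\theta\in(0,1/2)$. The first argument of $D_d$ in $H_d(\theta)$ is at least $(|\beta|-d)B_1(\theta)$, which tends to infinity. Hence
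$$G_d(\theta)\to(1-\theta)\{1-E\psi_2(\eta+B_1(\theta))\}<1,$$
and eventually $\pi^*(d)<\theta$.

b) Let $Z$ be standard normal. Here $B_j(\theta)=\sigma_jz$, where $E\Psi(z+Z)=\theta/(1-\theta)$. Choose $k$ such that $\psi_1=1$ on $(k,\infty)$. Since $\psi_2=\Psi_1$,
$$G_d(\theta)\le1-2\theta+2P(\epsilon+d\eta\le k-\sigma_0z).$$
On the other hand, $1-2\theta=(1-\theta)E\{1-\Psi(z+Z)\}\ge P(Z\le-z)/2$.

For $d<|\beta|$, the variance of $\epsilon+d\eta$ is smaller than $\sigma_0^2$. So the probability in the display is $o(1-2\theta)$ as $\theta\uparrow1/2$, and $G_d(\theta)<(1+\tau(d))(1-2\theta)$ for some $\theta<1/2$. By convexity, $\underline G_d$ lies strictly below this line on all of $(0,1/2)$, which proves b).

c) The quotient $Q(d,\theta)=\{G_d(0)-G_d(\theta)\}/\theta$ extends continuously to $[0,|\beta|]\times[0,1]$ by Lemma P.2. Hence $\rho_d=\max_\theta Q(d,\theta)$ tends to $\rho_0$, which is the right side of the stated formula.

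From $\underline G_d(\theta)\ge1+\tau(d)-\rho_d\theta$ we get $\tau(d)/\pi^*(d)\le\rho_d$. For fixed $\theta>0$ and small $d$ we have $\pi^*(d)<\theta$, and convexity gives $\tau(d)/\pi^*(d)\ge Q(d,\theta)$. Since $\pi_{\rm L}(d)\sim\tau(d)$, the limit is $\rho_0$.

Finally, $\rho_0\ge Q(0,1/2)=2$. If $\psi_2=\Psi_1$, then $E\psi_2(\eta+B_1(\theta))=\theta/(1-\theta)$, so $\rho_0=2$. $\square$

**Proof of Theorem 4.1.** *The lower bound.* Let $(1+\lambda)\pi<\alpha/2$, and choose $\theta<\bar\theta<1/2$ with $(1+\lambda)\pi<\alpha\theta$. By (2) and Markov's inequality,
$$|A_n\cup\{m\ge\theta\}|\le(1+\lambda)|A_n|/\theta .$$
Call an index *regular* if it is clean and belongs to a block with $m_I\le\bar\theta$. By (P.2), for some $\zeta>0$ and all large $n$, at most $(\alpha-2\zeta)n$ indices are not regular.

Since $\boldsymbol\eta$ has a density, $P(|\mathbf e^{\rm T}\boldsymbol\eta-c|\le r)\to0$ as $r\to0$, uniformly in $c\in\mathbb R$ and in unit vectors $\mathbf e$. Lemma P.1 and (P.1), applied block by block, provide constants $R,r>0$ with the following properties for large $n$:

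- at most $\zeta n$ regular indices have $|\widehat r_i|>R$;
- for every unit vector $\mathbf e$, at most $\zeta n/2$ regular indices have $|\mathbf e^{\rm T}\widehat{\boldsymbol\eta}_i|\le r$.

The trimmed sum of squares at $\mathbf b=0$ is then at most $nR^2$. Because $\alpha\le1/2$, for any $\mathbf b\neq0$ every set of $q$ indices contains at least $\zeta n/2$ with $|\widehat r_i-\mathbf b^{\rm T}\widehat{\boldsymbol\eta}_i|\ge r\|\mathbf b\|-R$. Therefore $r\|\widehat{\boldsymbol\beta}\|\le R(1+\sqrt{2/\zeta})$.

*The upper bound.* Fix $\pi>\alpha/2$ and $M>0$, and let $p_0=P(1<\eta_{11}<2)$. Choose $s$ such that $\alpha<s<\min(2\pi,1)$ and $s-\alpha<p_0s/2$. Build $S_n$ as in the proof of Theorem 3.1, with $\gamma=0$, $\theta_1=\theta<1/2$ and $\theta_2=0$. Replace $y_i$ by $n$ for $i\in S_n$, and leave the covariates unchanged. Write $B=B_0(\theta)$.

Apply Lemma P.1 to the response and, with the empty set in place of $S_n$, to the covariates. With probability tending to one, apart from $o(n)$ exceptional indices, we have $\widehat{\boldsymbol\eta}_i=\boldsymbol\eta_i+o(1)$ and
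$$\widehat r_i=\eta_{i0}-B\,I_{\{t_i\le s\}}+o(1)\quad(i\notin S_n),\qquad \widehat r_i\ge n/2\quad(i\in S_n).$$

Let $Q_n(\mathbf b)$ be the trimmed sum of squares divided by $nB^2$. Every set of $q$ indices contains at least $(s-\alpha)n-o(n)$ nonexceptional ones with $t_i\le s$. Given a small $\zeta>0$, if $B$ is large enough, then with probability tending to one all but $\zeta n$ indices satisfy $|\eta_{i0}|+M\|\boldsymbol\eta_i\|\le\zeta B/2$. In that case
$$\inf_{\|\mathbf b\|\le M}Q_n(\mathbf b)\ge(s-\alpha-2\zeta)(1-\zeta)^2 .$$

Now take $\mathbf b_1=(-\kappa B,0,\dots,0)^{\rm T}$ with $0<\kappa<1/2$. Retain the nonexceptional indices with $t_i>s$. Complete them to $q$ indices with nonexceptional clean ones for which $t_i\le s$ and $1<\eta_{i1}<2$. This is possible with probability tending to one, since $p_0s(1-\theta)>s-\alpha$. Minkowski's inequality gives
$$Q_n(\mathbf b_1)^{1/2}\le\big\{(s-\alpha)(1-\kappa)^2+\kappa^2E\eta_{11}^2\big\}^{1/2}+(E\eta_{10}^2)^{1/2}/B+o_P(1).$$

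Choose $\kappa$ so that the expression in braces is smaller than $s-\alpha$. Then choose $\zeta$ small, and finally $\theta$ close to $1/2$. The two bounds show that $P(\|\widehat{\boldsymbol\beta}\|>M)\to1$, with $|S_n|\le\pi n$ for large $n$. A diagonal argument in $M$ yields a single contamination of level $\pi$ under which $\|\widehat{\boldsymbol\beta}\|\to\infty$ in probability. $\square$

**Proof of Proposition 4.1.** For some $\zeta>0$ and large $n$, there are at most $(\alpha-2\zeta)n$ outliers. By (P.1), for some $R$, at most $\zeta n$ clean indices have $|y_i|>R$. The trimmed sum of squares with all coefficients equal to zero is therefore at most $nR^2$.

Let $r>0$, $\|\mathbf b\|\ge R/r$ and $\mathbf e=\mathbf b/\|\mathbf b\|$, and take any intercepts. Suppose a clean index has $|y_i|\le R$ and absolute residual at most $r\|\mathbf b\|$. Then, for large $n$, $\mathbf e^{\rm T}\boldsymbol\eta_i$ lies within $3r$ of a number that depends only on its group. By (P.1), for $r$ small enough there are at most $\zeta n/2$ such indices, uniformly in the coefficients. The trimmed sum of squares is then at least $\zeta nr^2\|\mathbf b\|^2/2$, which bounds the minimizing slope. $\square$
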